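# Contextual Combinatorial Bandit with Unknown Features: Oblivious Arrivals and Adaptive Catalogues

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms for recommendation take the item features as given. In practice the features are estimated from earlier users, who may be unlike those who come later. We ask what it costs to learn the features from the recommendations themselves.

We consider $U$ users and $m$ items. Scores lie in $[0,1]$, and their means form an unknown matrix of rank at most $d$. Each user has a fixed family of feasible sets and a monotone Lipschitz reward, accessed through an $\alpha$-approximation oracle. Users may arrive and interleave in any order that does not depend on the learner's actions. For every fixed $d$, we give an algorithm with $\alpha$-regret $\tilde O(\sqrt{(U+m)n})$ over $n$ rounds, which is optimal in the worst case up to logarithmic factors. It needs no incoherence, conditioning or user-diversity assumption, but it is not computationally efficient. In contrast, if items can be withdrawn in response to past recommendations, the regret can be larger by a factor $m^{1/8-o(1)}$, even for $d=2$ and noiseless scores.

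## 1 Introduction

The contextual combinatorial bandit of Qin, Chen and Zhu [16] models a system that recommends sets of items to a new user. Each item, or arm, has a feature vector, and the user has an unknown preference vector. Their algorithm C²UCB has regret $\tilde O(\sqrt n)$ for monotone Lipschitz rewards, even when the feasible sets change adaptively.

This guarantee starts after the features have been found. In the experiments of [16], they come from factorizing the ratings of 5740 other users. A working system has to collect such ratings through its own recommendations, and it pays regret for them. It also does not choose its users. A new taste may appear late, and a user may leave before most items have been tried.

We therefore study the problem in which both features and preferences are unknown and the users come in an arbitrary order. Treating the users separately costs order $\sqrt{Umn}$, although there are only $d(U+m)$ parameters. The difficulty is that regression controls average errors. A user's best item may be one of very few badly predicted entries, and the user may not stay long enough for us to search for it.

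Our contributions are as follows.

(i) Suppose the arrival order and each user's feasible family are fixed in advance. We give an algorithm, with exponential running time, whose $\alpha$-regret is $\tilde O(\sqrt{(U+m)n})$ for every fixed $d$ (Theorem 4.1). For any fixed $\gamma>0$, a second parameter setting makes the dependence on $d$ polynomial at the price of a factor $m^\gamma$.

(ii) We show that this rate is impossible when the feasible families depend on past recommendations (Theorem 5.1). With known features, such adaptivity does not change the rate.

(iii) We apply (i) to diversified recommendation for a stream of new users. For fixed dimension and set size, once $U\ge m$ the average regret per user has the same order as with known features, up to logarithms.

## 2 Related Work

Approximation oracles for combinatorial bandits were studied by Chen, Wang and Yuan [5]. For known features, the analysis in [16] was corrected by Oetomo et al. [15] and sharpened for linear rewards by Takemura et al. [18].

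The closest work on unknown features recommends single items to users who arrive independently at random or all in parallel. Jain and Pal [7] obtain a square-root dependence on the horizon for rank one, and exponent $2/3$ for incoherent matrices of higher rank. Lee et al. [10] obtain $\tilde O(\sqrt{d^3(U+m)n})$ when there are only $d$ distinct preference vectors; see also Lu and Zhang [13]. For general rank $d$, the bound in [10] is $\tilde O((U+m)^{1/(3d+2)}n^{(3d+1)/(3d+2)})$. Jedra et al. [8] give an efficient algorithm with regret $\tilde O(d^{5/4}(U+m)^{3/4}\sqrt n)$ for nearly square, incoherent, well-conditioned matrices. For bounded scores, our model contains both arrival patterns as special cases.

For tasks that arrive one after another, Duong, Wang and Zhang [6] remove the assumption that early tasks are diverse. They use ellipsoidal action sets, and their bound contains a term of order $n^{2/3}$.

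Our proofs use several known ideas. These are the halving and weighted majority algorithms [11, 12] and barycentric spanners [2]. Locating a sparse set from a short fingerprint is the idea of the container method [9, 3]; Lemma 4.4 is an online version for low-rank matrices. The lower bound uses the induced matchings of Ruzsa and Szemerédi [17], built by Behrend's method [4].

## 3 Contextual Combinatorial Bandit with Unknown Features

There are $m\ge2$ arms, $U$ users and $n\ge3$ rounds. Arm $i$ has an unknown vector $x(i)\in\mathbb R^d$, and user $u$ has an unknown vector $\theta_u\in\mathbb R^d$. The mean scores are
$$r_u(i)=\theta_u^Tx(i)\in[0,1].$$
The learner knows $m,U,n$ and $d$.

User $u$ has a family $\mathcal S_u$ of nonempty sets of arms, called *super arms*. On round $t$, the learner sees a user $u_t$, plays $S_t\in\mathcal S_{u_t}$ and observes a score for each arm in $S_t$. These scores are drawn afresh from a distribution on $[0,1]^{S_t}$ that depends only on $(u_t,S_t)$ and has means $r_{u_t}(i)$.

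The expected reward of $S$ for user $u$ under a score vector $r\in[0,1]^m$ is $f_{u,r}(S)$. We make two assumptions on it.

**Monotonicity.** If $r\le r'$ coordinatewise, then $f_{u,r}(S)\le f_{u,r'}(S)$.

**Lipschitz continuity.** $|f_{u,r}(S)-f_{u,r'}(S)|\le C\max_{i\in S}|r(i)-r'(i)|$.

For sets of size at most $k$, the Euclidean condition of [16] implies ours, with the constant multiplied by $\sqrt k$.

The learner accesses the reward through a deterministic oracle $\mathcal O_u$. Given $r\in[0,1]^m$, it returns a set in $\mathcal S_u$ whose value is at least $\alpha\max_{S\in\mathcal S_u}f_{u,r}(S)$, where $0<\alpha\le1$. The $\alpha$-regret of round $t$, with $u=u_t$, is
$$\mathrm{Reg}^\alpha_t=\alpha\max_{S\in\mathcal S_u}f_{u,r_u}(S)-f_{u,r_u}(S_t).$$

An instance is *oblivious* if all these objects, including $u_1,\dots,u_n$, are fixed before play starts. The learner does not know the sequence.

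We may assume $\theta_u\in[0,1]^d$ and $x(i)\in[-1,1]^d$. To see this, choose among the $x(i)$ a basis of their span with maximum volume. By Cramer's rule, every $x(i)$ has coordinates in $[-1,1]$ in this basis. The corresponding coordinates of $\theta_u$ are the mean scores of the basis arms. Pad with zeros if necessary.

## 4 Algorithm and α-Regret Analysis

The algorithm halves its estimation error in stages. In each stage, every user has a *mask* of arms that can be tried with little regret. A procedure shared by all users estimates the entire mask for all but a few users.

Cut each user's visits into consecutive blocks of length $\lceil n/U\rceil$, and treat each block as a separate user. There are then at most $N=2U$ users. Any oracle output has regret at most $2C$, so we may assume $U+m\le n$. We may also assume $d\le m$.

Let $p=d+1$ and $\Lambda=\lceil c_0\ln n\rceil$, where $c_0$ is a large absolute constant. We use either of two parameter settings.

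- **(A)** $J=\lceil\log_2m\rceil$, $K=2$, $h=1+1/J$ and $D=2p\Lambda(3J)^p$.
- **(B)** $J$ is any integer in $[1,\log_2m]$, $K=m^{1/J}$, $h=2p$ and $D=p\Lambda$.

In both, $K^J\ge m$ and $J\le\Lambda$. Put
$$H=(4J+3)h^{2J},\qquad G=10^5d\Lambda^6D^2 .$$
Let $\varepsilon$ be the smallest integer power of two that is at least $dDH\sqrt K\Lambda^5\sqrt{(U+m)/n}$. If $\varepsilon\ge1$, always play an arbitrary oracle output. Otherwise each user follows Algorithm 1 for as long as its visits last.

**Algorithm 1** (for user $u$)

1. Set $\mathcal V_0=\{0,\varepsilon,2\varepsilon,\dots,1\}^m$.
2. For $\ell=1,\dots,\log_2(1/\varepsilon)$, with $\rho_\ell=2^{-\ell}$:
   - Let $A=\bigcup_{v\in\mathcal V_{\ell-1}}\mathcal O_u(v)$. For each $i\in A$, fix one of these super arms that contains $i$, called its *witness*.
   - Join the $\ell$-th shared instance of Algorithm 2, with mask $A$, $\eta=\rho_\ell/H$ and $\phi=N\varepsilon/\rho_\ell$. Receive estimates $\hat r(i)$ for $i\in A$.
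   - Form the product set $\mathcal V_\ell\subseteq\mathcal V_{\ell-1}$. In a coordinate $i\in A$, keep the values within $2\rho_\ell$ of $\hat r(i)$. In any other coordinate, keep only the largest value. If the result is empty, set $\mathcal V_\ell=\mathcal V_{\ell-1}$.
3. On all remaining visits, play $\mathcal O_u(v)$ for some $v$ in the last $\mathcal V_\ell$.

A *query* to arm $i$ plays its witness on the user's next $\lceil\Lambda/\eta^2\rceil$ visits. The first query to $i$ in a stage defines $z_u(i)$ as the average score of $i$. Later queries in that stage return the same value. All other observations are ignored.

**Algorithm 2** (shared completion, as seen by user $u$ with mask $A_u$)

For each *level* $W=mN,\ mN/2,\ mN/4,\dots$:

1. Set
$$b=\frac W{2JN},\quad T=\Big\lceil\frac{Gm}b\Big\rceil,\quad c=\Big\lfloor\frac\phi{17\Lambda TK}\Big\rfloor,\quad Y_j=\frac{mc}{\Lambda K^j}.$$
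2. If $W<m$ or $c<\Lambda$, query all of $A_u$, report these values and stop.
3. Run PREDICT to obtain predictions $y_u$, and then run SPLIT.
4. For $j=1,2,\dots$, as long as $Y_{j-1}>\phi$, run COVER$_j$. It either discards $u$ or removes from $A_u$ a *list* of at most $b$ arms.
5. Report $y_u(i)$ for the arms still in $A_u$. The union of the lists is the mask for the next level.

A discarded user reports zero for its unreported arms and leaves Algorithm 2. Since $Y_J\le\phi$, a level has at most $J$ COVER steps. Their lists have total size at most $JNb=W/2$. So the masks entering level $W$ have total size at most $W$.

Every step of every level has its own shared state. A user first makes its queries for the step, and then *commits*: it reads the results and updates the state in one operation. A user who runs out of visits never commits.

A *sample at rate $q$* contains each arm of $A_u$ independently with probability $q$. It is allotted exactly $\lceil2q|A_u|+\Lambda\rceil$ queries. Unused queries are spent on any witness, and an oversized sample is truncated.

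Put $\zeta_j=(4j+2)h^{2j}\eta$. An entry $(u,i)$ with $i\in A_u$ is a *$j$-error* if $|z_u(i)-y_u(i)|>\zeta_j$. Let $\mathcal G\subset[-1,1]^d$ be a grid that approximates each coordinate to within $\eta/(2d)$. Since $\eta\ge n^{-1/2}$, we can take $|\mathcal G|\le2^{d\Lambda}$.

**PREDICT.** A hypothesis assigns a grid vector to each user and each arm. The state is a set of hypotheses, initially all of them. Its *forecast* for $(u,i)$ is a median of their values $\hat\theta_u^T\hat x(i)$.

User $u$ queries $\lceil q_0|A_u|\rceil$ independent uniform draws from $A_u$, where $q_0=8d\Lambda(m+N)/Y_0$. On committing, it processes the draws in order. A draw $i$ deletes the hypotheses that differ from $z_u(i)$ by more than $2\eta$. Finally, $y_u(i)$ is a median of the forecasts for $(u,i)$ made just before each of these draws, clipped to $[0,1]$.

**SPLIT.** This step divides the entries of each arm among several *columns*. Each arm has one open column at a time. User $u$ takes a sample at rate $q_1=\Lambda/c$. On committing, it assigns its entries to the open columns. A column is then closed and replaced if it has $\lceil W/m\rceil$ entries, or if the sample shows a $0$-error in it.

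For the rest of the level, masks are regarded as sets of columns. A column has a name in $[m]\times[N]$ and inherits the feature vector of its arm.

**COVER$_j$.** The state consists of a set $P$ of *protected* columns and a sequence of *stored* pairs, both initially empty. User $u$ takes a sample at rate $q=8\Lambda T/Y_j$, which is at most $1$. It then queries all columns in $A_u\cap P$, including those that enter $P$ meanwhile. When none is left, it commits as follows.

1. If $u$ has a $(j-1)$-error in $P$, discard $u$. Otherwise $u$ is *admitted* and continues.
2. Compute a list $L_u$ by the rule of Lemma 4.4, from the stored pairs and $(A_u,y_u)$. If $T$ pairs have already been stored, use the empty list.
3. Add to $P$ every sampled column in which $u$ has a $(j-1)$-error.
4. If the sample contains $j$-errors outside $L_u$, choose one uniformly, store the pair consisting of $u$ and that column, and discard $u$.

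The stored pairs teach the list rule where large errors hide. The protected columns screen out users whose errors overlap heavily with those of earlier users, since such users would mislead the rule.

**Theorem 4.1** (α-regret of Algorithm 1). *There is an absolute constant $c_1$ such that, on every oblivious instance of the model of Section 3,*
$$\mathbb E\sum_{t=1}^n\mathrm{Reg}^\alpha_t\le\kappa\,C\sqrt{(U+m)n}.$$
*In setting (A), $\kappa=(c_1\ln n)^{d+11}$. In setting (B), $\kappa=c_1(2d+2)^{2J+2}m^{1/(2J)}\ln^{10}n$.*

### 4.1 Proof of Theorem 4.1

We first recall a standard martingale bound.

**Lemma 4.1.** *Let $X_1,X_2,\dots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. With probability at least $1-2e^{-\Lambda}$, all partial sums satisfy*
$$\sum X_i\le2\sum\mu_i+\Lambda\qquad\text{and}\qquad\sum\mu_i\le2\sum X_i+2\Lambda .$$

*Proof.* By convexity, $\exp(\sum X_i-(e-1)\sum\mu_i)$ and $\exp((1-1/e)\sum\mu_i-\sum X_i)$ are supermartingales. Apply Ville's maximal inequality to both. ∎

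"With high probability" will mean with failure probability at most $n^{O(1)}e^{-\Lambda}$, where the exponent is absolute. Three observations simplify the analysis.

First, we may draw all values $z_u(i)$ of a stage in advance, given the earlier stages. By Hoeffding's inequality, with high probability they all satisfy $|z_u(i)-r_u(i)|\le\eta$. We fix such values.

Second, with high probability no sample is oversized, by Lemma 4.1. So we may analyze the process in which every sample is revealed in full within its allotted time.

Third, a step never influences an earlier step, because the arrival sequence is fixed and each user passes through the steps in order. When analyzing a step, we condition on the whole run of all earlier steps. This fixes which users enter the step, when they enter, and with what data. The time spent on a sample does not depend on its contents, and the sample is not read before the commit. Hence the sample of the next user to commit is independent of all previous commits.

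**Lemma 4.2.** *With high probability, PREDICT leaves at most $Y_0$ $0$-errors in total, and SPLIT uses at most $\Lambda m$ columns, each with at most $c$ $0$-errors.*

*Proof.* The rounded true vectors predict every $z_u(i)$ to within $2\eta$, so they are never deleted. A forecast that is wrong by more than $2\eta$ at a draw deletes at least half of the hypotheses. There are therefore at most $d\Lambda(m+N)$ such mistakes.

If $(u,i)$ is a $0$-error, then at least half of the forecasts defining $y_u(i)$ were wrong. So the conditional mistake probabilities of $u$'s draws sum to at least $q_0/2$ times the number of its $0$-errors. By Lemma 4.1, the total number of $0$-errors is at most
$$\frac2{q_0}\big(2d\Lambda(m+N)+2\Lambda\big)\le Y_0 .$$

In SPLIT, the order of commits is fixed. Any $c$ consecutive $0$-errors of an arm all escape sampling with probability at most $e^{-\Lambda}$. So with high probability no column has more than $c$ of them.

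At most $m$ columns are closed because of their size. By Lemma 4.1, at most $2q_1Y_0+\Lambda=2m+\Lambda$ are closed because of an error. With the $m$ open columns, the total is at most $4m+\Lambda\le\Lambda m$. ∎

The next lemma plays the role of the determinant potential in the analysis of C²UCB. Write $B=[-1,1]^p$. A *body* is a closed, origin-symmetric convex set between $(\eta/p)B$ and $B$.

**Lemma 4.3.** *In an increasing or decreasing sequence of bodies, there are at most $D$ steps in which the larger body $V'$ and the smaller body $V$ satisfy $V'\not\subseteq hV$.*

*Proof.* In setting (A), let $\gamma=1/J$, and choose $v\in V'$ whose norm with respect to $V$ is $1+\gamma$. The set $(1-\gamma/3)v+(\gamma/3)V$ lies in $V'$. Its points have norm at least $(1-\gamma/3)(1+\gamma)-\gamma/3\ge1$. Hence
$$\mathrm{vol}(V')\ge\big(1+(3J)^{-p}\big)\mathrm{vol}(V).$$
The volume changes by a factor of at most $(p/\eta)^p\le2^{p\Lambda}$ in total, which gives the bound.

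In setting (B), choose $v_1,\dots,v_p\in V$ with the largest absolute determinant. In this basis, a point of $V'\setminus2pV$ has a coefficient of absolute value greater than $2$. So the largest determinant at least doubles. It too changes by a factor of at most $2^{p\Lambda}$ in total. ∎

We now construct the list rule. Consider pairs $(u_s,i_s)$ for $s=1,\dots,T$, each a $j$-error. Write $A_s,y_s,\theta_s$ for the mask, predictions and preference vector of $u_s$. Suppose each $s$ has a label $e_s\in[\Lambda]$, unknown to the rule. Call $s$ *good* if at most $160\Lambda$ other indices with the same label have a $(j-1)$-error in column $i_s$.

**Lemma 4.4.** *Let $T\le N$ and $Tb\ge Gm$. There is a deterministic rule that computes a list $L_s\subseteq A_s$ of size at most $b$ from $(A_{s'},y_{s'},i_{s'})_{s'<s}$ and $(A_s,y_s)$, with the following property. If at most $\Lambda m$ columns occur, and under some labeling at least $3T/4$ indices are good, then $i_s\in L_s$ for some $s$.*

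*Proof.* We define a small family of experts, show that one of them often lists $i_s$, and then combine them.

*The experts.* Let $\mu=200d\Lambda^2D$. A *record* $(i,x,e,X)$ consists of a column name, a grid vector, a label and a set $X\subseteq[T]$ of size at most $160\Lambda+1$. There are fewer than $2^{200d\Lambda^2}$ records. An expert consists of a labeling and a set of at most $TD/\mu$ records. So there are at most $(2\Lambda)^T$ experts.

A record $(i,x,e,X)$ *applies* to $s$ if $e_s=e$, $i\in A_s$ and $s\notin X$. The expert lets $V_s$ be the convex hull of $(\eta/p)B$ and the points $\pm(x,y_s(i))$, over its records that apply to $s$. For $i\in A_s$, it defines
$$\Omega_s(i)=\{(x,\tau)\in\mathbb R^d\times\mathbb R:\ (x,\tau y_s(i))\in hV_s\}.$$
This set is symmetric and convex, and it contains $(\eta/p)B$.

For each column and each label, the expert keeps $2\mu$ bodies, called *bins*, initially equal to $B$. At index $s$, it *flags* a column $i\in A_s$ if some bin $Z$ of $(i,e_s)$ satisfies $Z\not\subseteq h\Omega_s(i)$. It then replaces the first such bin by $Z\cap\Omega_s(i)$.

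Let $R=17\Lambda^2$. The expert's list is the set of flagged columns if there are at most $b/R$ of them, and is empty otherwise. By Lemma 4.3, each bin is replaced at most $D$ times. So there are at most $2\Lambda^2m\mu D$ flags in total. The number of indices with more than $b/R$ flags is at most
$$\frac{2\Lambda^2m\mu DR}{b}=\frac{6800\,d\Lambda^6D^2m}{b}\le\frac T8 .\tag{4.1}$$

*A successful expert.* Use the labeling in the hypothesis. Let $\tilde x(i)$ be the rounding of $x(i)$ to $\mathcal G$. Give each good index $s$ the record $(i_s,\tilde x(i_s),e_s,X_s)$. Here $X_s$ consists of $s$ and the other indices with label $e_s$ that have a $(j-1)$-error in column $i_s$.

Start with no records, and scan the good indices. Select the current record $(i,x,e,X)$ if it applies to at least $\mu$ indices $s'$ for which $(x,y_{s'}(i))$ lies outside the current $hV_{s'}$. By Lemma 4.3, each $s'$ is counted in at most $D$ selections. So at most $TD/\mu\le T/8$ records are selected, and they define an expert.

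Let $s$ be a good index whose record was not selected, and put $\xi=(\tilde x(i_s),1)\in B$. We claim that this expert flags $i_s$ at index $s$.

The bodies only grew during the scan. Hence, among the indices $s'$ with label $e_s$ and $i_s\in A_{s'}$, fewer than $\mu+|X_s|\le2\mu$ have $\xi\notin\Omega_{s'}(i_s)$. Each index changes at most one bin of $(i_s,e_s)$. So some bin still contains $\xi$ when index $s$ is reached.

Now let $w=(\theta_s,-1)$. A selected record that applies to $s$ refers to a column in which $u_s$ has no $(j-1)$-error. Also $|w^Tv|\le\eta$ on $(\eta/p)B$. Therefore
$$|w^Tv|\le\zeta_{j-1}+2\eta\quad\text{for all }v\in V_s .$$
On the other hand, $(u_s,i_s)$ is a $j$-error, so
$$\big|w^T(\tilde x(i_s),y_s(i_s))\big|>\zeta_j-2\eta\ge h^2(\zeta_{j-1}+2\eta).$$
Thus $\xi\notin h\Omega_s(i_s)$, which proves the claim. By (4.1), the expert lists $i_s$ for at least $3T/4-T/8-T/8=T/2$ indices.

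*The rule.* Give each expert weight $R^k$, where $k$ is the number of earlier indices $s'$ at which it listed $i_{s'}$. Let $L_s$ contain the columns that are listed by at least a $1/R$ fraction of the weight. Then $|L_s|\le b$.

If $i_s\notin L_s$, the total weight at most doubles at index $s$. If this happened at every index, we would have $R^{T/2}\le2^T(2\Lambda)^T$. That means $R\le16\Lambda^2$, a contradiction. ∎

The next lemma shows that screening makes most stored pairs good. It relies on each user's errors being fixed before the protected columns are sampled.

**Lemma 4.5.** *Suppose the conclusions of Lemma 4.2 hold, and the users entering COVER$_j$ have at most $Y_{j-1}$ $(j-1)$-errors in total. Then, with high probability:*

- *$|P|\le17\Lambda TK$;*
- *at most $\phi$ users are discarded;*
- *the users who commit and are not discarded have at most $Y_j$ $j$-errors outside their lists.*

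*Proof.* By Lemma 4.1, $|P|\le2qY_{j-1}+\Lambda\le17\Lambda TK$. Every discarded user, including a stored one, has a $0$-error in a protected column. So at most $c|P|\le\phi$ users are discarded.

Let $E_u$ be the set of columns in which $u$ has a $(j-1)$-error. These sets are fixed by our conditioning. For an admitted $u$, let $M_u\subseteq E_u$ be the set of its $j$-errors outside $L_u$. If $M_u$ is nonempty, the *class* of $u$ is the least power of two that is at least $|M_u|$. There are at most $\Lambda$ classes, and we use them as labels.

*Admitted users overlap little with earlier ones.* Fix $u$. Apply Lemma 4.1 to the indicators that $(v,i)$ is sampled, for admitted users $v$ and $i\in E_v\cap E_u$. If $u$ is admitted, all these indicators were zero before its commit. So, with high probability, every admitted $u$ satisfies
$$q\sum_{v\text{ admitted before }u}|E_v\cap E_u|\le2\Lambda .\tag{4.2}$$

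Next fix $u$ and a class $e$. For admitted $v$, let
$$X_v=\mathbf 1\{v\text{ has class }e\text{ and is stored}\}\cdot\frac{\min(|E_v\cap E_u|,e)}e .$$
The class of $v$ is determined before its sample is read, and a user of class $e$ is stored with probability at most $qe$. So $X_v$ has conditional mean at most $q|E_v\cap E_u|$. By Lemma 4.1 and (4.2), with high probability the sum of the $X_v$ before $u$ is at most $5\Lambda$, for all admitted $u$ and all $e$.

Take $e$ to be the class of $u$. Since $e/2<|M_u|\le e$, we obtain
$$\frac1{|M_u|}\sum_{i\in M_u}\#\{v\text{ of class }e\text{ stored before }u:\ i\in E_v\}\le10\Lambda .\tag{4.3}$$

*Fewer than $T$ pairs are stored.* Given that $u$ is stored, its stored column is uniform in $M_u$. Consider the event that (4.3) holds for $u$ but the count for its stored column exceeds $160\Lambda$. By Markov's inequality, this has conditional probability at most $1/16$. By Lemma 4.1, with high probability it occurs for at most $T/8+\Lambda\le T/4$ of the first $T$ stored pairs.

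A stored column is protected at once, so no user stored later has a $(j-1)$-error in it. Hence, if $T$ pairs were stored, at least $3T/4$ of them would be good. Also $T\le\phi\le N$, because $c\ge\Lambda$. Lemma 4.4 would then put some stored column in its own list, contrary to the storing rule.

*Few errors remain.* With high probability, every admitted user with $q|M_u|>\Lambda$ is stored. Any other admitted user is stored with conditional probability at least
$$1-e^{-q|M_u|}\ge\frac{q|M_u|}{2\Lambda}.$$
By Lemma 4.1, these probabilities sum to at most $2T+2\Lambda\le4T$. So the sizes $|M_u|$ of these users sum to at most $8\Lambda T/q=Y_j$. ∎

**Lemma 4.6.** *With high probability, an instance of Algorithm 2 makes*
$$O\big(d^2D^2K\Lambda^{11}(m+N)N/\phi\big)$$
*queries in total, and at most $2\Lambda^2\phi$ of the users who finish it report a value that differs from the mean score by more than $H\eta$.*

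*Proof.* There are at most $\Lambda$ levels. By Lemmas 4.2 and 4.5, a level discards at most $J\phi$ users and leaves at most $\phi$ errors at its last threshold. All other reported values are accurate to $\zeta_J+\eta\le H\eta$.

To count queries, note that $TW\le4GJmN$ and $\phi\le N$. In the final level, either $W<m$ or $\phi<17\Lambda^2TK$. In both cases $W=O(GK\Lambda^3mN/\phi)$.

In any other level, $q_1\le34\Lambda^2TK/\phi$, so $q_1W=O(GK\Lambda^3mN/\phi)$. The steps then cost the following.

- SPLIT makes $O(q_1W+\Lambda N)$ queries.
- PREDICT makes at most $q_0W+N$ queries, where $q_0=8d\Lambda(m+N)q_1/m$.
- Each COVER step makes $O(qW+\Lambda N)$ queries for samples, where $q\le8\Lambda TK/\phi$. It also makes at most $|P|\lceil W/m\rceil=O(GK\Lambda^2N)$ queries to protected columns.

So a level makes $O(dGK\Lambda^4(m+N)N/\phi)$ queries. Sum over the levels and substitute $G$. ∎

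The last lemma uses the two assumptions on the reward. Put $\rho_0=1$.

**Lemma 4.7.** *Suppose that, for each $\ell'\le\ell$, the estimates of user $u$ in stage $\ell'$ are accurate to $\rho_{\ell'}$. Then $\mathcal O_u(v)$ has $\alpha$-regret at most $6C\rho_\ell$ for every $v\in\mathcal V_\ell$.*

*Proof.* Write $r=r_u$, and let $r^+$ be $r$ rounded up to multiples of $\varepsilon$. Let $A_\ell$ be the mask of stage $\ell$, with $A_0=[m]$. The masks decrease, because the sets $\mathcal V_\ell$ do. Induction on $\ell$ gives two facts.

- For $i\in A_\ell$, the value $r^+(i)$ is kept, and all kept values are within $3\rho_\ell$ of $r(i)$.
- For $i\notin A_\ell$, the single kept value is at least $r(i)$.

Let $S=\mathcal O_u(v)$, which is contained in $A_\ell$, and let $S^*$ be optimal for $r$. The coordinatewise maximum $v\vee r$ is within $3\rho_\ell$ of $v$ in every coordinate. Hence
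$$\begin{aligned}f_{u,r}(S)&\ge f_{u,v}(S)-3C\rho_\ell\ \ge\ \alpha f_{u,v}(S^*)-3C\rho_\ell\\&\ge\alpha f_{u,v\vee r}(S^*)-6C\rho_\ell\ \ge\ \alpha f_{u,r}(S^*)-6C\rho_\ell .\qquad∎\end{aligned}$$

*Proof of Theorem 4.1.* If $\varepsilon\ge1$, the regret is at most $2Cn\varepsilon$, which suffices. Otherwise, for large $c_0$, all the high-probability events hold together with probability at least $1-1/n$. Their failure contributes at most $2C$ to the expected regret.

Every super arm played during or after stage $\ell$ is $\mathcal O_u(v)$ for some $v\in\mathcal V_{\ell-1}$. We use Lemma 4.7 to bound three kinds of rounds.

*Rounds in stage $\ell$ of users whose earlier stages were accurate.* Each costs at most $12C\rho_\ell$. A query takes $O(\Lambda H^2/\rho_\ell^2)$ rounds, and $N/\phi=\rho_\ell/\varepsilon$. By Lemma 4.6, these rounds cost $O(Cd^2D^2H^2K\Lambda^{12}(m+N)/\varepsilon)$.

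*Later rounds of users whose first inaccurate stage is $\ell$.* There are at most $2\Lambda^2N\varepsilon/\rho_\ell$ such users. Each has at most $2n/U$ visits, costing at most $12C\rho_\ell$ each. The total is $O(C\Lambda^2n\varepsilon)$.

*Rounds of users who have completed all stages accurately.* These cost at most $6Cn\varepsilon$.

Summing over at most $\Lambda$ stages and substituting $\varepsilon$ gives
$$O\big(C\,dDH\sqrt K\,\Lambda^8\sqrt{(U+m)n}\big).$$
In setting (A), $H=O(\Lambda)$ and $D\le2p\Lambda(3\Lambda)^p$. In setting (B), $H=O(\Lambda(2p)^{2J})$ and $D=p\Lambda$. These give the two values of $\kappa$. ∎

## 5 Lower Bounds

In this section, super arms are single arms and the reward is the mean score, so $C=\alpha=1$.

For $d\ge2$ and $n\ge U+m$, regret $\Omega(\sqrt{(U+m)n})$ is unavoidable on oblivious instances. Indeed, for $2\le k\le n$ there is a prior on $k$-armed Bernoulli bandits under which every learner has regret $\Omega(\sqrt{kn})$ [1, proof of Theorem 5.1]. Identical users give $\Omega(\sqrt{mn})$ with rank one. Two distinct feature vectors, with an independent two-armed problem for each user, give $\Omega(\sqrt{Un})$.

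Now let the *catalogue* be adaptive: the arms offered to a user may depend on the arms played for earlier users. With known features, running C²UCB separately for each user still gives $\tilde O(\sqrt{Un})$ for fixed $d$. With unknown features, the rate of Theorem 4.1 fails by a polynomial factor.

**Theorem 5.1** (adaptive catalogues). *For every $\gamma>0$ there are arbitrarily large $m$, with $U=m$ and some $n\le m^{5/4}$, for which the following holds. Every learner has expected regret at least*
$$m^{1/8-\gamma}\sqrt{(U+m)n}$$
*on some instance with $d=2$, noiseless scores in $\{0,1\}$ and an adaptive catalogue. All features and preferences are fixed in advance. Users come one after another, and the offered arms do not change during a user's visit.*

### 5.1 Proof of Theorem 5.1

The instance hides valuable arms behind a secret direction. Rare decoy users also give positive scores. Withdrawing arms prevents the learner from telling the two sources apart.

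*Parameters.* Fix an integer $w>\max(5,2/\gamma)$, and let the integer $B$ tend to infinity. Constants below may depend on $w$.

User *types* are the points of $[B]^w$. Arms are placed on *shelves* indexed by $[2B]^w$, with $L=B^{3w}$ arms on each shelf. One extra arm has feature vector zero and is always offered. So $m=\Theta(B^{4w})$. Each of the $m$ users stays for $Q=B^{w-5}$ rounds, and $n=mQ$.

Let $\delta=1/(wB^2)$. By the pigeonhole principle, there is a set $\mathcal D\subseteq[B]^w$ of at least $\delta B^w$ vectors with the same Euclidean norm. A user of type $a$ is offered the arms on the shelves $a+\mathcal D$ that have not been withdrawn.

For $v\in\mathcal D$, let $c_v$ be the most frequent value of $a^Tv$ over all types. Given $v$, call a type $a$ *matched* if $a^Tv=c_v$, and call the shelves $a+v$ of these types *matched*. At least a $\delta$ fraction of the types are matched. So the matched shelves hold at least $m_0=\delta B^wL$ arms.

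A matched type $a$ is offered exactly one matched shelf. Indeed, if $a+v'=a'+v$ with $a'$ matched and $v'\in\mathcal D$, then $v'^Tv=\|v\|^2$, which forces $v'=v$.

*The instances.* For each shelved arm, draw independent bits $\xi_i\sim\mathrm{Bernoulli}(1/L)$ and $\xi_i'\sim\mathrm{Bernoulli}(1/(2Q))$. In world $v$, set
$$x(i)=\big(\xi_i\cdot\mathbf 1\{i\text{ is on a matched shelf}\},\ \xi_i'\big).$$
In world $0$, the first coordinate is zero.

Each user has an independent uniform type $a$. With probability $\pi=m_0/(40n)$, the user is a *decoy* and has $\theta=(0,1)$. Otherwise $\theta=(\mathbf 1\{a\text{ is matched}\},0)$ in world $v$, and $\theta=0$ in world $0$.

If a user was a decoy or gave a score of $1$, all shelved arms played for that user are withdrawn afterwards. The *transcript* contains the learner's random seed, the types, plays and scores, and whether each visit triggered this rule. We let the learner see all of it.

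*The conditional laws.* An arm that has not been withdrawn was never played for a decoy. So, given the past transcript, its bit $\xi_i'$ still has its prior law.

Given $v$, call an arm on a matched shelf *fresh* if it has not been withdrawn and has never been played for a matched type. In world $v$, the bits $\xi_i$ of fresh arms also have their prior law. All these unexamined bits are independent. Every other remaining arm on a matched shelf has $\xi_i=0$.

Let $k_u(v)$ be the number of distinct arms on shelf $a_u+v$ that the learner would play for user $u$ if all scores in that visit were zero. Then $\sum_vk_u(v)\le Q$. Fix a direction $v$ such that
$$\mathbb E_0\sum_uk_u(v)\le\frac n{|\mathcal D|}=O(B^{4w-3})=o(m_0).\tag{5.1}$$

*Worlds $0$ and $v$ are indistinguishable.* Condition on the past transcript and the next type, and write $k=k_u(v)$. If the type is unmatched, the visit has the same law in both worlds. Otherwise the two laws are
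$$P_0=\pi P_{\rm dec}+(1-\pi)P_{\rm zero},\qquad P_v=\pi P_{\rm dec}+(1-\pi)P_{\rm ord}.$$
Here $P_{\rm dec}$ is the law for a decoy, and $P_{\rm ord}$ is the law for an ordinary user in world $v$. The law $P_{\rm zero}$ is concentrated on the outcome with all scores zero and no withdrawal.

Under $P_{\rm ord}$, a score of $1$ occurs with probability $g\le k/L\le1/2$. For an outcome $o$ in which $s\ge1$ distinct arms score $1$,
$$\frac{P_{\rm ord}(o)}{P_{\rm dec}(o)}\le\Big(\frac{2Q}L\Big)^s\Big(1-\frac1{2Q}\Big)^{-Q}\le\frac{4Q}L .$$
Therefore
$$\mathrm{KL}(P_0\|P_v)\le\sum_o\frac{(P_0(o)-P_v(o))^2}{P_v(o)}\le\frac{g^2}{1-g}+\frac{4Qg}{\pi L}\le\frac{6kQ}{\pi L^2}.$$
By the chain rule and (5.1), the divergence between the full transcripts is at most
$$\frac{6Qn}{\pi L^2|\mathcal D|}=\frac{240\,Qn^2}{m_0L^2|\mathcal D|}=O(B^{-11}).\tag{5.2}$$

*The regret.* Let $Z$ be the final number of arms on matched shelves that are not fresh. It is a function of the transcript, and it is at most the number of withdrawn arms plus $\sum_uk_u(v)$. In world $0$, only decoys cause withdrawals. So for large $B$,
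$$\mathbb E_0Z\le\pi n+o(m_0)\le m_0/20 .$$
By Markov's inequality, $Z\le m_0/2$ with probability at least $9/10$ in world $0$. By (5.2) and Pinsker's inequality, this event has probability at least $1/2$ in world $v$.

Thus, when any given user arrives in world $v$, with probability at least $1/2$ at least half of the arms on matched shelves are fresh. Condition on such a past. With probability at least $\delta/2$, the user is ordinary and has a matched type. Its matched shelf is then uniform among the matched shelves.

A shelf with $F$ fresh arms contains a fresh arm of score $1$ with probability $1-(1-1/L)^F\ge F/(2L)$. On average this is at least $1/4$. The learner plays an arm of score $1$ with probability at most $Q/L\le1/8$. So with probability at least $1/8$, the visit has regret $Q$.

The total expected regret is therefore at least $\delta n/32$. Since $\sqrt{(U+m)n}=n\sqrt{2/Q}$, the ratio of the two is
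$$\Omega(\delta\sqrt Q)=\Omega\big(m^{1/8-9/(8w)}\big),$$
which exceeds $m^{1/8-\gamma}$ for large $B$. By averaging, some fixed choice of features, types and preferences gives at least this regret. ∎

## 6 Application: Diversified Movie Set Recommendation without a Training Set

Suppose each user is shown $k$ movies per round, chosen from a catalogue that is fixed in advance for that user. Following [16], use the entropy-regularized reward
$$f_{u,r}(S)=\sum_{i\in S}r(i)+\frac\lambda2\log\det\!\big(2\pi e(\Phi_S^T\Phi_S+\sigma^2I)\big),$$
where $\lambda\ge0$ and $\sigma^2\ge1/(2\pi e)$. The columns of $\Phi$ are known descriptors, such as genres. They are used only to measure diversity and need not predict ratings.

This reward is monotone in $r$ and Lipschitz with $C=k$. As a function of $S$, it is monotone and submodular, and it vanishes on the empty set. So greedy selection is a $(1-1/e)$-approximation oracle [14].

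**Corollary 6.1.** *Let $U$ new users stay for $\tau$ rounds each, in any order fixed in advance. Suppose their ratings follow the model of Section 3 with rank at most $d$. Then the expected $(1-1/e)$-regret of Algorithm 1, averaged over the users, is at most*
$$\kappa\,k\sqrt{(1+m/U)\,\tau},$$
*where $\kappa$ is as in Theorem 4.1 with $n=U\tau$.*

*Proof.* Apply Theorem 4.1 and divide by $U$. ∎

For fixed $d$ and $k$, and $U\ge m$, this is $\sqrt\tau$ times a power of $\log(U\tau)$. Up to logarithms, it is the rate that [16] proves when the features are supplied.

## 7 Conclusion

In fixed dimension, unknown features add only $\tilde O(\sqrt{mn})$ to the regret of contextual combinatorial bandits, provided the arrival order and each user's feasible family are fixed in advance. An adaptive catalogue can force a further polynomial factor.

Several questions remain open. Our algorithm is not computationally efficient. We do not know whether the overhead for arbitrary oblivious orders can be polynomial in both $d$ and $\log n$. We also do not know the exact exponent for adaptive catalogues, or the rate when only the arrival order is adaptive.
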